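# The Rank of a Distance Metric with Zero Empirical Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Mahalanobis metric with decision threshold $c$ has zero pairwise hinge loss on $n$ instances from $K$ classes. We ask how small the rank of a zero-loss metric can then be made. In the worst case the answer is governed by $c$, and for $K\ge3$ it has three sharp transitions. The rank is $\Theta(K)$ for $c\le\sqrt5$. It lies between $K^{1+\theta}$ and $K^{2-\theta}$, for some $\theta(c)>0$, when $\sqrt5<c<7/3$. It is $\Theta(K^2)$ for $7/3<c\le3$, and $\Theta(\log n)$ for $c>3$. Geometrically, $O(K)$ dimensions always suffice if and only if the ratio of class separation to class diameter is at least the golden ratio. For two classes there is a single transition, at $c=5$, from rank one to rank $\Theta(\log n)$.

## 1 Introduction

A metric of rank $D$ is a linear map into $\mathbb R^D$ followed by the Euclidean distance, so rank links metric learning to subspace learning. Discriminant analysis uses $K-1$ dimensions for $K$ classes [Rao, 1948], but gives no guarantee on individual pairs. A random projection protects all pairs with $O(\log n)$ dimensions [Johnson and Lindenstrauss, 1984], which is optimal when all distances must be kept [Larsen and Nelson, 2016]. The dependence on $n$ disappears for the $k$-means cost [Makarychev *et al.*, 2019], but remains for Gaussian projections of the $k$-center cost [Jiang *et al.*, 2024].

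Two works are closest to ours. Bandeira *et al.* [2017] study projections that keep convex classes disjoint, for which one direction per pair of classes is enough. McWhirter *et al.* [2018] seek a low-rank projection that keeps dissimilar instances a prescribed distance apart, and prove that a semidefinite relaxation recovers planted projections. To our knowledge, the worst-case rank needed to keep all similar pairs closer than all dissimilar pairs has not been determined.

In this paper, we study that rank in the loss function based framework of Bian and Tao [2011]. There, pair labels are induced by class labels, one threshold $c$ is learned together with the metric, and $c$ is assumed bounded in order to prove consistency. We show that the size of $c$ has a second meaning: it decides how far a perfect fit can be compressed. For $c\le3$, we replace the $O(\log n)$ bound by bounds that depend on neither $n$ nor the dimension. We then find exactly where the rank becomes subquadratic in $K$ and where it becomes linear.

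Section 2 states the results. Section 3 proves the upper bounds, and Section 4 constructs training sets showing that every transition is sharp.

## 2 Rank of a Zero-Loss Metric

A training set consists of $n$ instances in $\mathbb R^p$, divided into classes $\mathcal C_1,\dots,\mathcal C_K$. A pair is *similar* ($r=1$) if it lies in one class and *dissimilar* ($r=-1$) otherwise.

### 2.1 Empirical Risk and Separation

For $M\succeq0$ and $c\ge0$, the decision function and empirical risk of [Bian and Tao, 2011] are
$$f(x,x')=c-(x-x')^TM(x-x'),\qquad \hat{\mathcal R}(M,c)=\binom n2^{-1}\sum_{i<i'}\ell\big(r_{ii'}f(x_i,x_{i'})\big).$$
We take $\ell$ to be the hinge or smoothed hinge loss. We use only that $\ell\ge0$ and that $\ell(u)=0$ exactly when $u\ge1$.

A metric $M$ *separates* the training set if some threshold gives $rf>0$ on every pair. The training set is *$\rho$-separated*, for $\rho>1$, if similar pairs have Euclidean distance at most $1$ and dissimilar pairs have distance at least $\rho$. Thus $\rho$ is a lower bound on the index of Dunn [1974].

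Let $D_\rho(K,n)$ be the least $D$ such that every $\rho$-separated set with at most $K$ classes and $n$ instances, in any dimension, has a separating metric of rank at most $D$. Put $D_\rho(K)=\sup_nD_\rho(K,n)$.

**Property 2.1.** *Let $c>1$ and $\rho^2=(c+1)/(c-1)$. Consider the training sets with at most $K$ classes and $n$ instances on which some metric has zero risk with threshold $c$. The least rank of a zero-risk metric, with its threshold chosen freely, has worst-case value $D_\rho(K,n)$ over these sets.*

*Proof.* If $\hat{\mathcal R}(M,c)=0$, the map $x\mapsto(c-1)^{-1/2}M^{1/2}x$ produces a $\rho$-separated set. If $N$ separates the image, then $M^{1/2}NM^{1/2}$ separates the original set and has no larger rank. Conversely, a $\rho$-separated set has zero risk at $((c-1)I,c)$. Finally, zero-risk metrics separate, and multiplying a separating metric and its threshold by a large constant gives zero risk. □

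### 2.2 Main Results

Let $\varphi=(1+\sqrt5)/2$. Implied constants may depend on $\rho$.

**Theorem 2.2.** *For $K\ge3$, the worst-case rank is as follows.*

| Separation | Threshold | Rank |
|---|---|---|
| $1<\rho<\sqrt2$ | $c>3$ | $D_\rho(K,n)=\Theta(\log n)$ |
| $\sqrt2\le\rho<\sqrt{5/2}$ | $7/3<c\le3$ | $D_\rho(K)=\Theta(K^2)$ |
| $\rho=\sqrt{5/2}$ | $c=7/3$ | $D_\rho(K)=K^{2-o(1)}$ |
| $\sqrt{5/2}<\rho<\varphi$ | $\sqrt5<c<7/3$ | $\Omega(K^{1+\theta})\le D_\rho(K)\le O(K^{2-\theta})$ for some $\theta(\rho)>0$ |
| $\rho\ge\varphi$ | $1<c\le\sqrt5$ | $\Omega(K)\le D_\rho(K)\le K-1$ |

*Moreover, for every $\delta>0$ there is $\rho<\varphi$ with $D_\rho(K)=O(K^{1+\delta})$.*

The last statement shows that the fourth row contains infinitely many different growth rates.

**Theorem 2.3.** *For two classes, $D_\rho(2)=1$ if $\rho\ge\sqrt{3/2}$, i.e., if $c\le5$. For $1<\rho<\sqrt{3/2}$, we have $D_\rho(2,n)=\Theta(\log n)$.*

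The $O(\log n)$ upper bounds are known. By [Johnson and Lindenstrauss, 1984], a linear map of rank $O(\epsilon^{-2}\log n)$ preserves all squared distances within $1\pm\epsilon$, and any $\epsilon<1/c$ keeps the classes separated. All other bounds are proved below.

## 3 Upper Bounds

Throughout this section the training set is $\rho$-separated. An orthogonal projection $P$ does not increase distances, so it separates as soon as $\|P(x-x')\|>1$ for every dissimilar pair.

### 3.1 Two Explicit Projections

Let $X$ be a random point of one class, and let $\tilde X$ be an independent copy. Since the class is finite,
$$v:=\mathbb E\|X-\mathbb EX\|^2=\tfrac12\mathbb E\|X-\tilde X\|^2<\tfrac12. \tag{1}$$
If $X'$ is an independent random point of another class, with variance $v'$, then
$$\|\mathbb EX-\mathbb EX'\|^2=\mathbb E\|X-X'\|^2-v-v'\ge\rho^2-v-v'. \tag{2}$$

**Property 3.1.** *If $\rho\ge\sqrt2$, then $D_\rho(K)\le\binom K2$. If $\rho\ge\sqrt{3/2}$, then $D_\rho(2)=1$.*

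*Proof.* Write the closest points of the convex hulls of two classes as $\mathbb EX$ and $\mathbb EX'$. Let $d$ be their distance and $e$ the unit vector from the first to the second. Every $x$ in the first class has $\langle e,x-\mathbb EX\rangle\le0$, and every $x'$ in the second has $\langle e,x'-\mathbb EX'\rangle\ge0$. Hence $\langle e,x'-x\rangle\ge d$.

If $\rho^2\ge2$, then $d>1$ by (1) and (2). Projecting onto the span of the $\binom K2$ vectors $e$ therefore separates.

Now let $K=2$ and $\rho^2\ge3/2$. Each $x$ in the first class satisfies $\|x-\mathbb EX\|^2+v=\mathbb E\|x-X\|^2\le1$. The class lies on one side of $\mathbb EX$ along $e$, so its squared width along $e$ is at most $1-v<\frac32-v-v'\le d^2$. The same argument applies to the second class, so $ee^T$ separates. □

Let $o_k$ be the center of the smallest ball containing $\mathcal C_k$. As in the standard proof of Jung's theorem, $o_k$ is a convex combination of instances on the boundary of that ball. The squared radius is thus a variance, and (1) and (2) give, for $x\in\mathcal C_k$ and $l\ne k$,
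$$\|x-o_k\|^2<\tfrac12,\qquad\|x-o_l\|^2>\rho^2-\tfrac12,\qquad\|o_k-o_l\|^2>\rho^2-1. \tag{3}$$

**Theorem 3.2.** *Let $P$ be an orthogonal projection whose range contains every $o_k-o_l$. Then $\|P(x-x')\|>\rho-1/\rho$ for every dissimilar pair. In particular, $D_\rho(K)\le K-1$ for $\rho\ge\varphi$.*

*Proof.* For $x\in\mathcal C_k$ and $x'\in\mathcal C_l$, put $w=P(x'-x)$ and
$$a=P(x-o_k),\quad a'=P(x'-o_l),\quad u=(I-P)(x-o_k),\quad u'=(I-P)(x'-o_l).$$
Then
$$x'-x=w+(u'-u),\quad x'-o_k=(w+a)+u',\quad x-o_l=(a'-w)+u,\quad o_l-o_k=w+a-a'. \tag{4}$$
By (3) and separation, the following quantities are nonnegative, and $S_4$ is positive:
$$\begin{aligned}S_1&=\|x'-o_k\|^2+\tfrac12-\rho^2,&S_2&=\|x-o_l\|^2+\tfrac12-\rho^2,\\ S_3&=\|x-x'\|^2-\rho^2,&S_4&=1-\|x-o_k\|^2-\|x'-o_l\|^2.\end{aligned}$$
Let $\beta=\rho^2-1$ and $S=S_1+S_2+\beta S_3+(1+2\beta)S_4$. Expanding by (4),
$$S=(2+\beta)\|w\|^2+2\langle w,a-a'\rangle-2\beta(\|a\|^2+\|a'\|^2)-\beta\|u+u'\|^2-\beta\rho^2.$$
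Completing the squares yields
$$S+2\beta\Big\|a-\frac w{2\beta}\Big\|^2+2\beta\Big\|a'+\frac w{2\beta}\Big\|^2+\beta\|u+u'\|^2=\frac{\rho^4}\beta\Big(\|w\|^2-(\rho-1/\rho)^2\Big). \tag{5}$$
The left side is positive, which proves the first claim. The second follows from $\varphi-1/\varphi=1$. □

### 3.2 Subquadratic Rank

Below the golden ratio the centers no longer suffice. We first reduce the problem to an average over pairs, using the relaxation of [McWhirter *et al.*, 2018]. Call a dissimilar pair *short* if $\|x-x'\|^2\le3$.

**Lemma 3.3.** *Let $\eta>0$. Suppose that every distribution on short pairs admits an orthogonal projection $P$ of rank at most $D$ with $\mathbb E\|P(x-x')\|^2\ge1+\eta$. Then some separating metric has rank at most $K+4D/\eta$.*

*Proof.* By the minimax theorem, there is a matrix $0\preceq N\preceq I$ with $\operatorname{tr}N\le D$ and $(x-x')^TN(x-x')\ge1+\eta$ on all short pairs. Let $P$ project onto the span of all $o_k-o_l$ and all eigenvectors of $N$ with eigenvalue above $\eta/4$. Its rank is at most $K+4D/\eta$.

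Since $N\preceq P+\frac\eta4I$, short pairs satisfy $\|P(x-x')\|^2\ge1+\eta/4$. By (3) and (4), the other dissimilar pairs satisfy $\|P(x-x')\|^2=\|x-x'\|^2-\|u-u'\|^2>3-2$. □

The constant $5/2$ comes from a two-way analysis of variance. For an $m\times m$ array $U$ of vectors in a Hilbert space, put $\|U\|^2=m^{-2}\sum_{i,j}\|U_{ij}\|^2$. Decompose $U=U^0+U^R+U^C+U^I$. Here $U^0$ is the grand mean, $U^R$ and $U^C$ are the row and column means minus $U^0$, and $U^I$ is the remainder. The four parts lie in mutually orthogonal subspaces.

**Lemma 3.4.** *Suppose that $\|X_{ij}-X_{ij'}\|\le1$, $\|Y_{ij}-Y_{i'j}\|\le1$ and $\|X_{ij}-Y_{i'j'}\|\ge\rho$ for all indices. Let $Z=X-Y$ and $W^2=\|Z^0\|^2+\|Z^R\|^2+\|Z^C\|^2$. Then $\rho^2\le\frac76W^2+\frac43$.*

*Proof.* Put $s^2=\|X^C\|^2+\|Y^R\|^2$ and $J=\|X^I\|^2+\|Y^I\|^2$. Each row of $X$ and each column of $Y$ has variance at most $1/2$, so $s^2+J\le1$.

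Averaging the squared distances from $X_{ij}$ to $Y_{ij}$, to $Y_{i'j}$ and to $Y_{ij'}$ over all indices gives, respectively,
$$\begin{aligned}\rho^2&\le W^2+\|Z^I\|^2\le W^2+2J,\\ \rho^2&\le W^2+2\langle Z^R,Y^R\rangle+2\|Y^R\|^2+J,\\ \rho^2&\le W^2-2\langle Z^C,X^C\rangle+2\|X^C\|^2+J.\end{aligned}$$
Adding these and applying the Cauchy–Schwarz inequality,
$$3\rho^2\le3W^2+2sW+2s^2+4J\le3W^2+2sW-2s^2+4\le\tfrac72W^2+4.\qquad\square$$

We also use the theorem of Kővári *et al.* [1954]: a graph on $s$ vertices with no complete bipartite subgraph $K_{m,m}$ has at most $C_ms^{2-1/m}$ edges.

**Theorem 3.5.** *If $m\ge2$ is an integer and $\rho^2\ge\frac52+\frac{13}m$, then $D_\rho(K)=O_m(K^{2-1/(m+1)})$.*

*Proof.* Assume $K\ge3$ and fix a distribution on short pairs. Call $kl$ an *edge* if the pair joins $\mathcal C_k$ and $\mathcal C_l$ with positive probability. Given this event, let $\mu_{kl}$ be the law of the endpoint in $\mathcal C_k$. Let $d_{kl}$ be the mean of $\mu_{kl}$ minus the mean of $\mu_{lk}$.

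By (2) and shortness, $\frac32\le\|d_{kl}\|^2\le3$. By Jensen's inequality and Lemma 3.3, it suffices to find a projection of the stated rank with $\|Pd_{kl}\|^2\ge1+1/m$ on every edge.

**Stage 1: remove the large directions.** Put $T=K^{1/(m+1)}$. Let $P_0$ project onto the span, over all $k$, of the eigenvectors of $\sum_ld_{kl}d_{kl}^T$ with eigenvalue above $T$. Its rank is at most $3K^2/T$. The residuals $g_{kl}=(I-P_0)d_{kl}$ satisfy
$$\sum_j\langle g_{kl},g_{kj}\rangle^2=\sum_j\langle g_{kl},d_{kj}\rangle^2\le3T.$$
Say that distinct edges $kl$ and $kj$ *conflict* if $|\langle g_{kl},g_{kj}\rangle|>1/m$. An edge has at most $\Lambda=3m^2T$ conflicts at each endpoint. Let $H$ be the set of edges with $\|P_0d_{kl}\|^2<1+1/m$.

**Stage 2: every $K_{m,m}$ in $H$ contains a conflict.** Suppose that one does not, and index its two sides by $i$ and $j$. Draw $X_{ij}\sim\mu_{ij}$ and $Y_{ij}\sim\mu_{ji}$, all independently. As square-integrable random vectors, they satisfy the hypotheses of Lemma 3.4.

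Write $X_{ij}-Y_{ij}=P_0d_{ij}+G_{ij}$. The $G_{ij}$ are independent with means $g_{ij}$, so they are orthogonal to all constant vectors in the range of $P_0$. By (1), $\mathbb E\|G_{ij}\|^2\le4$. Two of them in one row or column have inner product at most $1/m$. Hence every row mean and column mean of $G$ has squared norm at most $5/m$.

It follows that $W^2<(1+1/m)+10/m$. Lemma 3.4 then gives $\rho^2<\frac52+\frac{77}{6m}$, a contradiction.

**Stage 3: $H$ is sparse.** Sample $s=2+\lfloor(K-2)/(4\Lambda)\rfloor$ classes uniformly without replacement. Given that an edge lies in the sample, it has a conflict inside the sample with probability at most $2\Lambda(s-2)/(K-2)\le1/2$. By Stage 2, the sampled edges of $H$ without such a conflict contain no $K_{m,m}$. Taking expectations,
$$|H|\frac{s(s-1)}{2K(K-1)}\le C_ms^{2-1/m}.$$
Since $s\ge K/(4\Lambda)$, this gives $|H|=O_m(K^{2-1/(m+1)})$. Adding the vectors $d_{kl}$ with $kl\in H$ to the range of $P_0$ produces the required projection. □

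### 3.3 Nearly Linear Rank

Just below $\varphi$, pairs that defeat the projection must make every term on the left of (5) small on average. We rule this out with a random walk on the classes, using the entropy increments of Kaimanovich and Vershik [1983].

**Theorem 3.6.** *For every $\delta>0$ there is $\rho<\varphi$ with $D_\rho(K)=O(K^{1+\delta})$.*

*Proof.* Define $\rho>1$ by $(\rho-1/\rho)^2=1-\epsilon$, where $\epsilon\in(0,1/10)$ is chosen below. Then $5/2<\rho^2<\varphi^2$. The letter $C$ denotes absolute constants.

Fix a distribution on short pairs $(x,x')$, and order each pair at random. Let $k_0,k_1$ be the classes of $x,x'$. Extend them to a stationary reversible Markov chain $k_0,k_1,k_2,\dots$ whose later states depend on $(x,x')$ only through $k_1$.

Let $P$ project onto the span of all $o_k-o_l$ and, over all $k$, the eigenvectors of $\mathbb E[(x-o_k)(x-o_k)^T\mid k_0=k]$ with eigenvalue above $K^{-\delta}$. Its rank is at most $K+K^{1+\delta}$. We use the notation of Theorem 3.2. By Lemma 3.3, it suffices to show that $\mathbb E\|w\|^2\ge1+\epsilon$ for large $K$, since Property 3.1 covers bounded $K$.

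Suppose otherwise. Then (5) gives
$$\mathbb ES_1\le C\epsilon,\quad\mathbb E\xi\le C\sqrt\epsilon,\quad\text{where }\ \xi=\Big\|a-\frac w{2\beta}\Big\|+\Big\|a'+\frac w{2\beta}\Big\|+\|u+u'\|. \tag{6}$$

Let $\mathsf H$ denote entropy. The conditional mutual informations
$$I_t=I\big((x,x');k_t\mid k_0\big)=\mathsf H(k_t\mid k_0)-\mathsf H(k_{t-1}\mid k_0)$$
are nonnegative and sum to at most $\log K$. For a positive integer $T$, let $h_T$ be the sum of $1/t$ over odd $t\le T$. Some odd $t\le T$ has $I_t\le\log K/(th_T)$. Fix this $t$, let a bar denote expectation given $(k_0,k_t)$, and put $\Delta=o_{k_1}-o_{k_0}$.

**Stage 1: $\bar u$ is small.** Let $\psi$ be the probability of $(x,x')$ given $(k_0,k_t)$, divided by its probability given $k_0$. Every unit vector $z$ has $\mathbb E[\langle u,z\rangle^2\mid k_0]\le K^{-\delta}$. By the Cauchy–Schwarz inequality, the event $\psi\le K^{\delta/2}$ therefore contributes a vector of norm at most $K^{-\delta/4}$ to $\bar u$.

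Next, $\mathbb E\log\psi=I_t$, and the negative part of $\log\psi$ has expectation at most $1$. Applying Markov's inequality to the event $\psi>K^{\delta/2}$, and using $\|u\|\le1$, we obtain
$$\mathbb E\|\bar u\|\le K^{-\delta/4}+\frac{2(I_t+1)}{\delta\log K}. \tag{7}$$

**Stage 2: $\bar\Delta$ is small.** Given $(k_0,k_t)$, draw a copy $\tilde x$ of $x$ independently of $(x,x')$. The pair $(\tilde x,x')$ is dissimilar. Expand $\|x'-\tilde x\|^2\ge\rho^2$ about $o_{k_0}$ and take conditional expectations. By (3) and (4),
$$2\langle\bar w+\bar a,\bar a\rangle\le\bar S_1-2\langle\bar u',\bar u\rangle.$$
All these vectors are bounded by absolute constants. Replacing $a$ by $w/(2\beta)$ and $u'$ by $-u$ thus gives $\|\bar w\|^2\le C(\|\bar u\|^2+\bar S_1+\bar\xi)$. Also, $\|\Delta-(1+1/\beta)w\|\le\xi$ by (4). With (6), we obtain
$$\mathbb E\|\bar\Delta\|\le C\,\mathbb E\|\bar u\|+C\epsilon^{1/4}. \tag{8}$$

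**Stage 3: $\bar\Delta$ cannot be small.** The transition operator $Q$ is self-adjoint under the stationary law, with spectrum in $[-1,1]$. View $o$ as a vector-valued function on the classes. Since $t$ is odd, (3) gives
$$\mathbb E\langle\bar\Delta,o_{k_t}-o_{k_0}\rangle=\langle o,(I-Q)(I+Q^{t-1})o\rangle\ge\langle o,(I-Q)o\rangle=\tfrac12\mathbb E\|\Delta\|^2\ge\tfrac12.$$
Each step moves the center by at most $\sqrt3+\sqrt2<4$, so $\mathbb E\|\bar\Delta\|\ge1/(8t)$.

Combining this with (7) and (8), and multiplying by $t$, gives
$$1\le C\Big(\frac1{\delta h_T}+T\epsilon^{1/4}+TK^{-\delta/4}+\frac T{\delta\log K}\Big).$$
Since $h_T\to\infty$, this is false if we choose $T$ large, then $\epsilon$ small, and then $K$ large. □

## 4 Example Training Sets

We now prove the lower bounds. They hold for all metrics, and not only for projections.

### 4.1 Fixing the Scale of the Metric

One additional class prevents a separating metric from stretching any direction by much.

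**Lemma 4.1.** *Suppose that a $\rho$-separated set in $\mathbb R^p$ has $N$ dissimilar pairs with differences $w_j+g_j$. Assume that $\|w_j\|\le\sigma<1$ and that the $g_j$ are mutually orthogonal with $\|g_j\|^2\le B$. Then one class of at most $2(6/(1-\sigma))^p$ instances can be added, keeping $\rho$-separation, so that every separating metric has rank at least $(1-\sigma)^2N/(4B)$.*

*Proof.* Put $\eta=(1-\sigma)/2$ and take an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points. Add the class $\{o\pm z/2:z\text{ in the net}\}$, with $o$ far away.

Let $M=L^TL$ separate, scaled to have threshold $1$. Then $\|Lz\|<1$ on the net, so the operator norm satisfies $(1-\eta)\|L\|\le1$. Hence $\|Lg_j\|>1-\sigma\|L\|\ge\eta\|L\|$, and
$$N\eta^2\|L\|^2\le\sum_j\|Lg_j\|^2\le B\|L\|_F^2\le B\operatorname{rank}(M)\|L\|^2.$$
Since $L\ne0$, the bound follows. □

**Property 4.2.** *For every $\rho>1$ and $K\ge3$, $D_\rho(K)\ge(K-2)/(4\rho^2)$. If $\rho<\sqrt2$, then $D_\rho(3,n)=\Omega(\log n)$. If $\rho<\sqrt{3/2}$, then $D_\rho(2,n)=\Omega(\log n)$.*

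*Proof.* Let the vectors $e_j,e_j'$ be orthonormal. For the first claim, apply Lemma 4.1 with $\sigma=0$ to the singleton classes $0,\rho e_1,\dots,\rho e_{K-2}$.

For the second, put $\sigma^2=\rho^2-1$. Apply the lemma to the classes $\{e_j/\sqrt2\}$ and $\{\sigma e_0+e_j'/\sqrt2\}$, $1\le j\le N$, with $w_j=\sigma e_0$. It gives rank $\Omega(N)$ with $n=e^{O(N)}$.

For the third, choose $\sigma\in(0,1)$ and $\eta\in(0,1/4)$ such that $R=1/\sqrt2-\eta$ satisfies $\sigma^2+(R-\eta)^2\ge\rho^2$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $V=\operatorname{span}(e_1,\dots,e_N)$, with $|\mathcal N|\le5^N$. The classes
$$\{\sigma e_0,(1+\sigma)e_0\},\qquad\{Re_j:1\le j\le N\}\cup\{Re_1+\eta z:z\in\mathcal N\}$$
are $\rho$-separated. If $L^TL$ separates with threshold $1$, then $\|Le_0\|<1$, and so $\|Le_j\|>1-\sigma$ for $j\ge1$. The net shows that $L$ has norm at most $2/\eta$ on $V$. Thus $N(1-\sigma)^2\le4\operatorname{rank}(L)/\eta^2$. □

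### 4.2 Training Sets from Graphs

The remaining examples have one class for each vertex of a graph, and hide one orthogonal direction in each edge.

**Lemma 4.3.** *Let a graph with at most $K-1$ vertices and $N$ edges be placed at points $z_k$ of a Euclidean space. Suppose that*

- *every edge has length $1$;*
- *distinct vertices have squared distance at least $1-\epsilon$, where $\epsilon\ge0$;*
- *distinct vertices with a common neighbor have squared distance in $[g_-,g_+]\subseteq[1,2]$.*

*For $0<b\le1/2$, put*
$$\rho_0^2=\min\big\{3-2b^2g_+,\ \ 2+bg_--b^2(g_+-g_-)-4\epsilon\big\}. \tag{9}$$
*Then $D_\rho(K)\ge(1-\rho/\rho_0)^2N/8$ whenever $1<\rho<\rho_0$.*

*Proof.* Give each edge a unit vector $e_{kl}=-e_{lk}$, orthogonal to all $z_j$ and to the vectors of all other edges. Define $\tau>0$ by $2\tau^2=1-b^2g_+$. Class $k$ consists of the instances
$$x_{kl}=(1+b)z_k+bz_l+\tau e_{kl},\qquad l\text{ adjacent to }k.$$
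Similar pairs have squared distance at most $b^2g_++2\tau^2=1$. The two instances of one edge differ by
$$x_{kl}-x_{lk}=(z_k-z_l)+2\tau e_{kl}, \tag{10}$$
which has squared norm $3-2b^2g_+$.

Any other dissimilar pair $x_{ki},x_{lj}$ has squared distance $2\tau^2+A$, where
$$A=\|(1+b)(z_k-z_l)+b(z_i-z_j)\|^2.$$
We check that $A\ge1+b(1+b)g_--4\epsilon$ in each case.

- If $i=l$, then $A=1+b(1+b)\|z_k-z_j\|^2$, and $k,j$ have the common neighbor $l$. The case $j=k$ is symmetric.
- If $i=j$, then $A\ge(1+b)^2g_-\ge1+b(1+b)g_-$.
- Otherwise the four vertices are distinct, and $2\langle z_k-z_l,z_i-z_j\rangle=\|z_i-z_l\|^2+\|z_j-z_k\|^2-2\ge-2\epsilon$. Hence $A\ge1+2b(1+b)-(1+2b)^2\epsilon$.

All dissimilar distances are therefore at least $\rho_0$. Scale the set by $\sigma=\rho/\rho_0$ and apply Lemma 4.1 to the differences (10), with $B=2$. □

We apply the lemma to three graphs. The second is a variant of the Reed–Solomon contact graph of Karthik and Manurangsi [2019].

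**Theorem 4.4.**

1. *If $\rho<\sqrt{5/2}$, then $D_\rho(K)=\Omega(K^2)$.*
2. *If $\rho=\sqrt{5/2}$, then $D_\rho(K)\ge K^{2-o(1)}$.*
3. *If $\rho<\varphi$, then $D_\rho(K)=\Omega(K^{1+\theta})$ for some $\theta(\rho)>0$.*

*Proof.* **The simplex.** Place the complete graph on $K-1$ vertices at a regular simplex with unit edges. With $\epsilon=0$, $g_\pm=1$ and $b=1/2$, formula (9) gives $\rho_0^2=5/2$. This proves part 1.

**Reed–Solomon codes.** Fix an integer $j\ge1$, put $h=10j$, and let $q$ be a large prime. Let $\mathcal A$ be the set of polynomials over $\mathbb F_q$ of degree less than $j$. The monic polynomials of degree $h$ form $q^{h-j}$ cosets of $\mathcal A$. Some coset $\mathcal B$ therefore contains at least $\binom qhq^{j-h}=\Omega_j(q^j)$ polynomials with $h$ distinct roots.

Join a member of $\mathcal A$ to a member of $\mathcal B$ when they agree at $h$ points. This graph has $2q^j$ vertices and $\Omega_j(q^{2j})$ edges. Represent each polynomial by the indicator of its graph in $\mathbb F_q^2$, scaled so that squared distance equals the number of disagreements divided by $q-h$.

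With $\kappa=h/(q-h)$, Lemma 4.3 applies with $\epsilon=0$, $g_-=1+0.9\kappa$ and $g_+=1+\kappa$. For $b=\frac12-\frac\kappa3$, the two terms in (9) are
$$\tfrac52+\tfrac16\kappa+O(\kappa^2)\qquad\text{and}\qquad\tfrac52+\tfrac{11}{120}\kappa+O(\kappa^2).$$
Thus $1-\rho/\rho_0=\Omega(1/q)$. Taking the largest prime with $2q^j\le K-1$ gives $D_\rho(K)=\Omega_j(q^{2j-2})=\Omega_j(K^{2-2/j})$. Since $j$ is arbitrary, part 2 follows.

**Random linear codes.** Choose $\epsilon\in(0,1/2)$ with $\varphi^2-5\epsilon>\rho^2$, and an integer $q\ge2e/\epsilon$. For large $h$, let the code be the kernel of a uniformly random matrix in $\mathbb F_2^{s\times qh}$, where $s$ is chosen so that
$$\lambda:=2^{-s}\binom{qh}h\in\big[2^{\epsilon h/3},2^{\epsilon h/3+1}\big).$$
Distinct nonzero words belong to the code pairwise independently, each with probability $2^{-s}$. The following three events therefore have probability tending to one.

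- There are at least $\lambda/2$ codewords of weight $h$. This follows from Chebyshev's inequality.
- No nonzero codeword has weight below $(1-\epsilon)h$. Indeed, $\binom{qh}{i-1}\le\frac13\binom{qh}i$ for $i\le h$, so the expected number of such codewords is at most $2\lambda3^{-\epsilon h}$.
- No two codewords of weight $h$ overlap in $\epsilon h$ or more positions. With $i=\lceil\epsilon h\rceil$, two random words of weight $h$ do so with probability at most $\binom hiq^{-i}\le2^{-\epsilon h}$. The expected number of such pairs is thus at most $\lambda^22^{-\epsilon h}$.

Fix a code with these properties. Join codewords at Hamming distance $h$, and scale the cube by $h^{-1/2}$. Lemma 4.3 applies with $g_-=2-2\epsilon$ and $g_+=2$. Take $b=1/(2\varphi)$. Since $3-\varphi^{-2}=2+\varphi^{-1}=\varphi^2$, formula (9) gives $\rho_0^2\ge\varphi^2-5\epsilon$.

Given a large $K$, put $h=\lfloor q^{-1}\log_2(K-1)\rfloor$. Take as many widely spaced translates of the graph as fit into $K-1$ vertices. Their union has at least $(K-1)/2$ vertices, each of degree at least $\lambda/2$. It therefore has $\Omega(K^{1+\epsilon/(3q)})$ edges, which proves part 3. □

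Properties 3.1 and 4.2, with the Johnson–Lindenstrauss bound, prove Theorem 2.3 and the first row of Theorem 2.2. Adding Theorems 3.2, 3.5, 3.6 and 4.4 gives the rest of Theorem 2.2.

## 5 Conclusion

We have shown that the decision threshold of a zero-loss metric controls the rank to which the fit can be reduced. For $K\ge3$, the worst-case rank is independent of the sample size exactly when $c\le3$, polynomially smaller than $K^2$ exactly when $c<7/3$, and linear in $K$ exactly when $c\le\sqrt5$.

The results concern exact separation of every pair. The lower-bound examples have exponentially many instances relative to their rank, as the Johnson–Lindenstrauss bound forces. We have not determined the exact exponent of $K$ for $\sqrt5<c<7/3$. It lies strictly between $1$ and $2$, and tends to $1$ as $c$ decreases to $\sqrt5$.

## References

[Bandeira *et al.*, 2017] A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. In *Compressed Sensing and its Applications*, 2017. arXiv:1404.3203.

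[Bian and Tao, 2011] W. Bian and D. Tao. Learning a distance metric by empirical loss minimization. In *IJCAI*, 2011.

[Dunn, 1974] J. C. Dunn. Well-separated clusters and optimal fuzzy partitions. *Journal of Cybernetics*, 4(1), 1974.

[Jiang *et al.*, 2024] S. H.-C. Jiang, R. Krauthgamer, and S. Sapir. Moderate dimension reduction for $k$-center clustering. In *SoCG*, 2024. arXiv:2312.01391.

[Johnson and Lindenstrauss, 1984] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

[Kaimanovich and Vershik, 1983] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11(3), 1983.

[Karthik and Manurangsi, 2019] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. In *ITCS*, 2019. arXiv:1812.00901.

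[Kővári *et al.*, 1954] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 1954.

[Larsen and Nelson, 2016] K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. In *ICALP*, 2016.

[Makarychev *et al.*, 2019] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. In *STOC*, 2019.

[McWhirter *et al.*, 2018] C. McWhirter, D. G. Mixon, and S. Villar. SqueezeFit: label-aware dimensionality reduction by semidefinite programming. arXiv:1812.02768, 2018.

[Rao, 1948] C. R. Rao. The utilization of multiple measurements in problems of biological classification. *Journal of the Royal Statistical Society B*, 10(2), 1948.
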